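# Approximately Solvable Variational and Quasi-Variational Inequalities in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a real Banach space and let $T:E\to E'$ be uniformly continuous on bounded sets. Consider the variational inequalities in which finitely many copies of $T$ are coupled by a weakly compact convex constraint. We prove that all of them have approximate solutions if and only if either $T$ is the derivative of a functional, or $\liminf\langle Tx_n,x_n-x\rangle\ge 0$ whenever $x_n\to x$ weakly. For quasi-variational inequalities with Mosco-continuous constraints, the second condition alone is necessary and sufficient. When $T$ is linear, one copy suffices in both results. In particular, a bounded linear operator on a Hilbert space has approximately solvable variational inequalities on all bounded closed convex sets exactly when it is self-adjoint or a compact perturbation of a monotone operator.

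## 1

Throughout, $E$ is a real Banach space with dual $E'$, and $T:E\to E'$ is norm-to-norm uniformly continuous on bounded sets. Such a map is bounded on bounded sets. Let $X\subseteq E$ be nonempty, weakly compact and convex, let $S:X\to 2^X$, and let $f\in E'$. The quasi-variational inequality with these data asks for a point $\hat y$ with

$$\hat y\in S(\hat y),\qquad \langle T\hat y-f,\hat y-x\rangle\le 0\quad\text{for all }x\in S(\hat y).\tag{1}$$

For $S\equiv X$ it is a variational inequality. Put

$$\operatorname{gap}(T-f,S):=\inf_{y\in S(y)}\ \sup_{x\in S(y)}\langle Ty-f,y-x\rangle ,$$

and write $\operatorname{gap}(T-f,X)$ when $S\equiv X$. We call (1) *approximately solvable* if the gap is zero. The gap is Lipschitz in $f$, so it vanishes for all $f$ if (1) is solvable for a dense set of $f$. A positive gap excludes solutions even after a small uniform perturbation of $T$, whether continuous or not, single-valued or set-valued.

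Shih and Tan [17], extending the theorem of Hartman and Stampacchia [8], treated (1) for set-valued operators in locally convex spaces. Their operators are of two kinds: monotone ones, and ones that are upper semicontinuous into the strong topology of the dual. When $E$ carries its weak topology, single-valued operators of either kind satisfy

$$\liminf_{n\to\infty}\langle Tx_n,x_n-x\rangle\ge 0\quad\text{whenever }x_n\to x\text{ weakly}.\tag{2}$$

So do their sums, and so do the pseudomonotone operators of Brezis [3]. We call $T$ *quasimonotone* if (2) holds. This is the topological notion used in degree theory (see [1, 9]), and is unrelated to the order-theoretic notion of the same name. A second source of solutions is minimization, which is available when $T$ is *potential*, that is, the derivative of a $C^1$ function on $E$.

Less is known about which hypotheses are necessary. Frasca and Villani [6] showed that an affine variational inequality on a bounded closed convex subset of a Hilbert space can be unsolvable. The closest result to ours is that of Ernst and Théra [4]: a linear operator on a Hilbert space has *exactly* solvable variational inequalities on all such sets if and only if it is pseudomonotone. Their theorem does not decide whether solvability can be restored by an arbitrarily small change of $f$, as it always can for $T=-\mathrm{Id}$.

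We shall show that quasimonotonicity and the existence of a potential are the only two reasons for approximate solvability under all constraints. For nonlinear $T$ the statement concerns the operators

$$T_N:E^N\to (E^N)',\qquad T_N(x_1,\dots,x_N):=(Tx_1,\dots,Tx_N),$$

and an example shows that $N=1$ is not enough in general. Theorem 2 gives the result for fixed constraints. Theorem 3 shows that the potential alternative disappears when the constraint moves. One may take $N=1$ for linear operators (Theorem 4), and for $-\operatorname{div}a(\nabla u)$ with $a$ Lipschitz and $C^2$ (Corollary 1). We do not characterize exact solvability for nonlinear operators.

Besides the Fan–Glicksberg fixed point theorem [5, 7], we use the following results of Michael [15], Troyanski [19] and Stegall [18]. They are needed only for sufficiency.

**Theorem A.** *A lower semicontinuous map from a compact Hausdorff space to the nonempty closed convex subsets of a Banach space has a continuous selection through each point of its graph.*

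**Theorem B.** *The closed linear span of a weakly compact set has an equivalent locally uniformly convex norm $|\cdot|$. For this norm, a net with $x_\lambda\to x$ weakly and $\limsup|x_\lambda|\le|x|$ converges to $x$ in norm.*

**Theorem C.** *Let $X\subseteq E$ be nonempty, weakly compact and convex, and let $\Phi:X\to\mathbb R$ be bounded and norm continuous. Then $\Phi-f$ attains its minimum on $X$ for a dense set of $f\in E'$.*

## 2

We call $S:X\to2^X$ *Mosco-continuous* (cf. [16]) if its values are nonempty, closed and convex, its graph is weakly closed, and it is lower semicontinuous from the weak topology to the norm topology.

An example is a *shear*. Here $Y$ is a nonempty weakly compact convex set, $\Pi$ is a continuous linear map of rank at most one with $\Pi^2=0$, and

$$X:=Y+\Pi Y,\qquad S(x):=Y+\Pi x .$$

The fixed points of a shear are the points $x=y+\Pi y$ with $y\in Y$, and for these $x-S(x)=y-Y$.

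**Theorem 1.** *Let $T:E\to E'$ be uniformly continuous on bounded sets and let $X\subseteq E$ be nonempty, weakly compact and convex. Suppose that either*

(i) *$T$ is quasimonotone and $S:X\to 2^X$ is Mosco-continuous, or*

(ii) *$T$ is potential and $S\equiv X$.*

*Then (1) has a solution for a dense set of $f\in E'$.*

*Proof.* In case (ii), apply Theorem C to a potential of $T$. Every minimum point solves (1).

In case (i), fix $f$ and $\varepsilon>0$. Put $\psi:=\varepsilon|\cdot|^2$, where $|\cdot|$ is the norm of Theorem B on the closed span of $X$. Let $\mathcal F$ be a nonempty finite set of weak-to-norm continuous selections of $S$. The closed convex hull of $\bigcup_{\sigma\in\mathcal F}\sigma(X)$ is norm compact. To each of its points $y$, assign the set of minimizers of $\langle Ty-f,\cdot\rangle+\psi$ on $\operatorname{conv}\{\sigma(y):\sigma\in\mathcal F\}$. The Fan–Glicksberg theorem gives $y_{\mathcal F}\in S(y_{\mathcal F})$ with

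$$\langle Ty_{\mathcal F}-f,\,y_{\mathcal F}-\sigma(y_{\mathcal F})\rangle+\psi(y_{\mathcal F})\le\psi(\sigma(y_{\mathcal F}))\qquad(\sigma\in\mathcal F).\tag{3}$$

Direct the sets $\mathcal F$ by inclusion, and pass to a subnet with $y_{\mathcal F}\to\hat y$ weakly. Then $\hat y\in S(\hat y)$.

By the Eberlein–Šmulian theorem, each point in the weak closure of a subset of $X$ is the weak limit of a sequence from that subset. Hence (2) implies $\liminf\langle Ty_{\mathcal F},y_{\mathcal F}-\hat y\rangle\ge0$. By Theorem A there is a selection with $\sigma(\hat y)=\hat y$. Using it in (3) gives $\limsup\psi(y_{\mathcal F})\le\psi(\hat y)$, so $y_{\mathcal F}\to\hat y$ in norm.

We can now pass to the limit in (3) for every selection. By Theorem A again, $\hat y$ minimizes $\langle T\hat y-f,\cdot\rangle+\psi$ on $S(\hat y)$. Thus $\hat y$ solves (1) with $f-\zeta$ in place of $f$, where $\zeta$ is a Hahn–Banach extension of a subgradient of $\psi$ at $\hat y$. Since $\|\zeta\|=O(\varepsilon)$, the theorem follows. $\square$

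The regularization used here is the usual way of handling quasimonotone maps [1]. For exact solutions with pseudomonotone operators, see Kanzow and Steck [11]. The rest of the paper proves the converse of Theorem 1.

## 3

We first construct an abstract inequality with a positive gap. It does not involve $E$ or $T$.

Let $Z\subset\mathbb R^3$ be the closure of the spiral $s\mapsto(\cos s,\sin s,e^{-s})$, $s\ge0$. We identify the spiral with $[0,\infty)$, so that $Z$ consists of this ray and a limit circle. The map $w(s):=(\cos s,\sin s)$ extends continuously to $Z$. For $t\ge0$ put $d(s,t):=\min\{1,|s-t|\}$ if $s\ge0$, and $d(s,t):=1$ if $s$ is on the circle. Then $d(\cdot,t)$ is continuous on $Z$.

Let $P$ be the set of Borel probability measures on $Z$ with the weak\* topology. It is compact and convex. We write $\delta_t$ for the unit mass at $t$.

A family $(\tau_m)_{m\in P}$ of continuous functions on $Z$ is called a *memory with constants $M,\alpha>0$* if it has the following properties:

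(M1) $|\tau_m|\le M$ on $Z$, and $|\tau_m(s)-\tau_m(t)|\le M|s-t|$ for $s,t\ge0$;

(M2) $\tau_m(s)-\tau_m(t)\ge1$ whenever $t\ge0$, $\int d(\cdot,t)\,dm\le\alpha$ and $d(s,t)=1$.

Thus, when $m$ is concentrated near $t$, it is costly to move mass far from $t$. Nothing beyond (M1) is assumed for other $m$.

The plan is to add to $\tau$ a potential depending on a parameter $p\in[-3,3]$. It will be chosen so that the approximate equilibria near one infinite curve are separated from all the others. This curve starts at $p=-3$ and stays away from $p=3$. One non-potential term will then push $p$ upward near the curve and downward elsewhere.

Fix $M,\alpha$, and put $\rho:=\min\{\alpha/10,1/100\}$. Define

$$\Gamma:=\{(\sin s,s):s\ge0\}\cup\{(p,0):-3\le p\le0\},$$

$$\ell(p,m):=\inf_{(p_0,s_0)\in\Gamma}\Big[(p-p_0)^2+\int d(\cdot,s_0)^2\,dm\Big].$$

The function $g(p,s):=p(p-\sin s)\cos s-\frac13\cos^3s$ extends continuously to $s\in Z$ and satisfies

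$$\partial_sg=-H(1+H\sin s),\qquad H:=p-\sin s.\tag{4}$$

Choose $K\ge1$ such that, for $|p|\le3$,

$$|g|\le K,\qquad|\partial_s^2g|\le K,\qquad|g(p,s)-g(p,t)|\le K|w(s)-w(t)|.$$

Let $b(s):=\min\{s,2\}$, with $b:=2$ on the circle. Let $\chi(p):=\max\{0,-2-p\}^3$ and $G:=8(M+4)/\rho$. For $m\in P$ write $\bar w:=\int w\,dm$. Given $\kappa\ge1$ and $\Theta>0$, set

$$V:=\tau_m-\kappa\,\bar w\cdot w+G\,g(p,\cdot)+\Theta\chi(p)\,b,\qquad \Delta(p,m):=\int V\,dm-\min_ZV .$$

Note that $\int V\,d(m-m')\le\Delta(p,m)$ for every $m'\in P$.

**Lemma 1.** *There are $\kappa$ and $\Theta$, depending only on $M$ and $\alpha$, with the following property. For every memory with these constants, if $|p|\le3$ and $\Delta(p,m)\le1/\kappa$, then either*

(A) *$\ell(p,m)<\rho^2$ and $p<2$, or*

(B) *$\ell(p,m)>3\rho^2$ and $p>-5/2$.*

*Proof.* In Steps 1 and 2 we assume that $\Delta\le1/\kappa$ and $\rho^2\le\ell\le3\rho^2$, and reach a contradiction for large $\kappa$. The constants implicit in $O(\cdot)$ depend only on $M$ and $\alpha$. In particular, they do not depend on $\Theta$.

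*Step 1. The measure $m$ is concentrated near one point of the ray.*

Choose $(p_0,s_0)\in\Gamma$ with $(p-p_0)^2+\int d(\cdot,s_0)^2dm\le4\rho^2$. Let $I:=\{s\ge0:|s-s_0|<2\}$ and $\mu:=m(Z\setminus I)\le4\rho^2$. Put

$$t:=\frac1{1-\mu}\int_Is\,dm(s),\qquad Q:=\|w-w(t)\|_{L^2(m)} .$$

Since $|s-s_0|\le2d(s,s_0)$ on $I$, we have $|t-s_0|\le8\rho$. Hence

$$\|d(\cdot,t)\|_{L^2(m)}\le10\rho\le\alpha,\qquad Q\le20\rho .$$

Off $I$ we have $d(s,t)=1$. On $I$ we have $|s-t|<\pi$, and so $|s-t|\le2|w(s)-w(t)|$.

Expand $w$ about $t$ on $I$. The linear term has integral zero. Using the Cauchy–Schwarz inequality off $I$, we get

$$|\bar w-w(t)|\le\tfrac12\int_I(s-t)^2dm+\sqrt\mu\,Q\le2Q^2+2\rho Q\le Q/2 .$$

We now estimate the four parts of $\int V\,dm-V(t)$. By (M1) and (M2), the first is at least $\mu-2MQ$. The second equals

$$\kappa\big(\bar w\cdot w(t)-|\bar w|^2\big)=\kappa\big(\tfrac12Q^2-|\bar w-w(t)|^2\big)\ge\kappa Q^2/4 .$$

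The third is at least $-GKQ$. The fourth is nonnegative. Indeed, $\chi(p)>0$ forces $p_0<-1$ and hence $s_0=0$, in which case $\int b\,dm-b(t)=\mu(2-t)$.

With $c_1:=2M+GK$ we obtain

$$1/\kappa\ \ge\ \mu+\kappa Q^2/4-c_1Q\ \ge\ \mu+\kappa Q^2/8-2c_1^2/\kappa .$$

Therefore

$$Q=O(1/\kappa),\qquad\int d(\cdot,t)^2dm\le4Q^2+\mu=O(1/\kappa).\tag{5}$$

*Step 2. A small translation of $m$ lowers $\int V\,dm$ by more than $1/\kappa$.*

The numbers $\ell(p,m)^{1/2}$ and $\ell(p,\delta_t)^{1/2}$ differ by at most $\|d(\cdot,t)\|_{L^2(m)}$. By (5), for large $\kappa$ the Euclidean distance from $(p,t)$ to $\Gamma$ therefore lies in $[\rho/2,2\rho]$.

Let $H:=p-\sin t$ and $\sigma:=\operatorname{sign}H$. Then $|H|\ge\rho/2$. If a nearest point of $\Gamma$ is on the sine curve, then $|H|\le4\rho$. Otherwise $t\le2\rho$ and $|H|\le4$. In both cases $|H\sin t|\le\frac12$, and (4) gives

$$\sigma\,\partial_sg(p,t)\le-\rho/4 .$$

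If $\sigma=-1$, then $t\ge\rho/2$. For $p\le0$ this holds because $(p,0)\in\Gamma$, and for $p>0$ because $|H|\le\sin t\le t$.

Let $J:=\{s\ge0:|s-t|\le\rho/(16K)\}$, and take $\kappa\ge16K/\rho$. For $s\in J$ the segment from $s$ to $s+\sigma/\kappa$ lies in $[0,\infty)$, and $\sigma\partial_sg(p,\cdot)\le-\rho/8$ on it. By (5), $m(Z\setminus J)=O(1/\kappa)$.

Let $m'$ be the image of $m$ under the map which translates $J$ by $\sigma/\kappa$ and fixes all other points. Then

$$\int(\tau_m+Gg)\,d(m-m')\ge m(J)\,\frac{G\rho/8-M}{\kappa}=\frac{4m(J)}\kappa .$$

The term containing $b$ contributes a nonnegative amount, since $\chi(p)>0$ implies $\sigma=-1$. With $w^\perp:=(-\sin,\cos)$, Taylor's formula gives

$$-\kappa\int\bar w\cdot w\,d(m-m')\ge\sigma\int_J\bar w\cdot w^\perp dm-\frac1{2\kappa}.$$

Now $\int_Z\bar w\cdot w^\perp dm=0$ and $|\bar w\cdot w^\perp|\le|\bar w-w|$, while $\|w-\bar w\|_{L^2(m)}\le Q$. The integral over $J$ thus has modulus at most $m(Z\setminus J)^{1/2}Q=O(\kappa^{-3/2})$. Altogether,

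$$\kappa\Delta\ge\tfrac72-O(\kappa^{-1/2}).$$

We fix $\kappa$ so large that this contradicts $\kappa\Delta\le1$.

*Step 3. Choice of $\Theta$.*

We now know that $\Delta\le1/\kappa$ implies $\ell<\rho^2$ or $\ell>3\rho^2$. In the first case $p<1+\rho<2$. If $p\le-5/2$, then $\ell\le\int d(\cdot,0)^2dm\le\int b\,dm$, and

$$1\ge\Delta\ge\int V\,dm-V(0)\ge\frac\Theta8\int b\,dm-2(M+\kappa+GK).$$

For $\Theta$ large this forces $\ell<\rho^2$. $\square$

In the next lemma and afterwards, a prime on a function of $z$ denotes its value at $z'$.

**Lemma 2.** *Given $M$ and $\alpha$, there are $\Lambda>0$ and $c_0\ge1$ such that the following holds for each symmetric $7\times7$ matrix $C\ge c_0\mathrm{Id}$. There exist a nonempty compact convex set $D$ in a locally convex space, continuous affine maps $m:D\to P$, $\xi:D\to\mathbb R^7$, $h:D\to\mathbb R$, and a number $\gamma>0$ such that, for every memory with constants $M,\alpha$, the function*

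$$F(z,z'):=\int\tau_m\,d(m-m')-C\xi\cdot(\xi-\xi')-\Lambda\xi_2(\xi_1-\xi_1')+h-h'\tag{6}$$

*satisfies $\sup_{z'\in D}F(z,z')\ge\gamma$ for all $z\in D$.*

*Proof.* Take $\kappa$ and $\Theta$ from Lemma 1.

*Step 1. An inequality containing a nonlinear potential.*

The function $p^2-\ell(p,m)$ is a supremum of continuous affine functions of $(p,m)$. Its values lie in $[-1,9]$ for $|p|\le3$, because $(0,0)\in\Gamma$. Hence

$$D_0:=\{(m,p,r)\in P\times[-3,3]\times\mathbb R:\ p^2-\ell(p,m)\le r\le9\}$$

is compact and convex. Let $\xi_1:=p$ and $\xi_2:=r$. Let $\xi_3,\dots,\xi_7$ be the integrals with respect to $m$ of $b$, $\cos s$, $\sin s$, $\sin s\cos s$ and $\cos^3s$. Put

$$\varphi(\xi):=-\tfrac\kappa2(\xi_4^2+\xi_5^2)+G\big(p^2\xi_4-p\xi_6-\tfrac13\xi_7\big)+\Theta\chi(p)\xi_3 .$$

This is a $C^2$ function on $\mathbb R^7$. Let $c_2$ be the maximum of $|\partial_p\varphi|$ on $\xi(D_0)$. Set $\varepsilon:=1/(20\kappa)$ and $\Lambda:=2(c_2+4)/\rho^2$, and define

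$$F_0(z,z'):=\int\tau_m\,d(m-m')+\nabla\varphi(\xi)\cdot(\xi-\xi')+\varepsilon(r-r')+\Lambda(p^2-r-2\rho^2)(p-p').$$

We claim that for each $z=(m,p,r)\in D_0$ there is $z'\in D_0$ with $F_0(z,z')\ge\gamma_0:=\varepsilon\rho^2/2$.

If $\Delta(p,m)>1/\kappa$, take $z'=(\delta_s,p,9)$, where $s$ minimizes $V$. Then $F_0\ge\Delta-10\varepsilon\ge1/(2\kappa)$.

If $r\ge p^2-\ell+\rho^2/2$, take $z'=(m,p,p^2-\ell)$. Then $F_0\ge\gamma_0$.

Otherwise Lemma 1 applies, and $\ell-\rho^2/2<p^2-r\le\ell$. The coefficient of $p-p'$ in $F_0$ is $\partial_p\varphi+\Lambda(p^2-r-2\rho^2)$. In case (A) it is at most $-4$, and we take $z'=(m,3,9)$. In case (B) it is at least $4$, and we take $z'=(m,-3,9)$. In both cases $F_0\ge2-10\varepsilon\ge1$. This proves the claim.

*Step 2. The potential is absorbed in the constraint.*

Put

$$\psi(\xi):=\varphi(\xi)+\varepsilon r+\Lambda\big(\tfrac13p^3-2\rho^2p\big)+\tfrac12C\xi\cdot\xi .$$

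Choose $c_0\ge 1$ so that $\psi$ is convex on $\xi(D_0)$ whenever $C\ge c_0\mathrm{Id}$. Let

$$D:=\{(z,h)\in D_0\times\mathbb R:\ \psi(\xi(z))\le h\le\max_{D_0}\psi\circ\xi\}.$$

Given $(z,h)\in D$, take $z'$ from Step 1. For $0<\lambda\le1$ set $z_\lambda:=z+\lambda(z'-z)$ and $h_\lambda:=\psi(\xi(z_\lambda))$. By Taylor's formula,

$$h-h_\lambda\ge\lambda\nabla\psi(\xi)\cdot(\xi-\xi')-c_3\lambda^2,$$

where $c_3$ depends only on $M$, $\alpha$ and $C$. It follows that

$$F\big((z,h),(z_\lambda,h_\lambda)\big)\ge\lambda F_0(z,z')-c_3\lambda^2\ge\lambda\gamma_0-c_3\lambda^2 .$$

A small fixed $\lambda$ gives the result. $\square$

The use of an infinite path to destroy fixed points goes back to Klee [12], and its uniform version to Lin and Sternfeld [13]; see also [10]. In those constructions the map is freely chosen. Here it is prescribed, so the path must be placed in the constraint set.

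## 4

We now produce the terms of (6) from $T$. Let $D$ be a compact convex set. Call a function on $D\times D$ *realizable* if it is a uniform limit of functions

$$(z,z')\mapsto c\,\langle T_NLz-f,\ Lz-Lz'\rangle,\tag{7}$$

where $c>0$ is rational, $N\ge1$, $f\in(E^N)'$, and $L:D\to E^N$ is affine and continuous into the weak topology.

The sum of two functions of the form (7) has the same form: pass to a common denominator and repeat each block of coordinates the required number of times. Thus the realizable functions form a uniformly closed convex cone.

If $F$ is realizable and $\inf_z\sup_{z'}F(z,z')>0$, then any sufficiently close approximant (7) has

$$\operatorname{gap}(T_N-f,L(D))>0 .$$

The set $L(D)$ is weakly compact and convex, and $L$ need not be injective.

**Lemma 3.** *If $T$ is not quasimonotone, there is a memory $\tau$ such that $\int\tau_m\,d(m-m')$ has the form (7) on $P\times P$.*

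*Proof.* There are $u\in E$, $a>0$ and a weakly null sequence $(v_n)_{n\ge0}$ such that

$$\langle T(u+v_n),v_n\rangle\le-a,\qquad|\langle T(u+v_n),v_j\rangle|\le a/4\quad(j\ne n).\tag{8}$$

The first inequality comes from the failure of (2). To obtain the second, pass to a subsequence along which $T(u+v_n)$ converges pointwise, on the closed span of the $v_j$, to a bounded functional $\zeta$. Discard finitely many terms so that $|\zeta(v_j)|<a/8$ for all $j$. For fixed $j$, both $|\langle T(u+v_n),v_j\rangle|$ and $|\langle T(u+v_j),v_n\rangle|$ are then at most $a/4$ for large $n$. An inductive choice gives (8).

The closed convex hull $W$ of $\{0,v_0,v_1,\dots\}$ is weakly compact, by Krein's theorem. Let $R$ bound $|\langle T(u+v),v'\rangle|$ for $v,v'\in W$. Choose $N$ with

$$\tfrac34a(N-1)-2R\ge2 .$$

Define $\beta:[0,\infty)\to W$ to be $v_n$ on $[n,n+1-1/N]$, and to pass affinely from $v_n$ to $v_{n+1}$ on $[n+1-1/N,n+1]$. For $0\le k<N$ put $\beta_k(s):=\beta(2s+k/N)$, with $\beta_k:=0$ on the limit circle. Each $\beta_k$ is weakly continuous on $Z$ and Lipschitz on the ray. Define

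$$L_km:=u+\int\beta_k\,dm,\qquad\tau_m(s):=\sum_{k=0}^{N-1}\langle TL_km,\beta_k(s)\rangle,$$

the integral being a barycenter in $W$. The map $L:=(L_0,\dots,L_{N-1})$ is affine and weakly continuous, and

$$\langle T_NLm,Lm-Lm'\rangle=\int\tau_m\,d(m-m').$$

Property (M1) is clear. For (M2), let $t\ge0$ and $d(s,t)=1$. For all $k$ with at most one exception, $\beta_k(t)$ is one of the vectors $v_n$. For these $k$, the vector $\beta_k(s)$ is zero or a convex combination of vectors $v_j$ with $j\neq n$. By (8) and the choice of $N$,

$$\tau_{\delta_t}(s)-\tau_{\delta_t}(t)\ge2 .\tag{9}$$

Finally, $\|L_km-L_k\delta_t\|$ is at most a constant times $\int d(\cdot,t)\,dm$. The uniform continuity of $T$ on $u+W$ therefore gives (M2) for some $\alpha>0$. $\square$

**Lemma 4.** *The following statements hold for all compact convex sets $D$ and all continuous affine maps $q$ on $D$ of the indicated type.*

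(i) *For $q:D\to\mathbb R$, the function $q-q'$ is realizable.*

(ii) *If $T$ is not monotone, then $-q(q-q')$ is realizable for $q:D\to\mathbb R$.*

(iii) *If $T$ is not potential, there is a nonsymmetric $2\times2$ matrix $B$, depending only on $T$, such that $Bq\cdot(q-q')$ is realizable for $q:D\to\mathbb R^2$.*

*Proof.* For (i), choose $e\in E$ and $e'\in E'$ with $\langle e',e\rangle=1$. Take $Lz:=\eta q(z)e$ and $f:=-e'/\eta$, and let $\eta\downarrow0$.

Next let $u\in E$, let $U:\mathbb R^j\to E$ be linear, and put $T^0(\theta):=U^*T(u+U\theta)$. Let $T^1$ be the convolution of $T^0$ with a smooth, compactly supported probability density.

For $q:D\to\mathbb R^j$, $\theta\in\mathbb R^j$ and $\eta>0$, the function $T^0(\theta+\eta q)\cdot(q-q')$ is realizable. Riemann sums show that the same is true with $T^1$ in place of $T^0$. By (i) we may subtract $T^1(\theta)\cdot(q-q')$. Dividing by $\eta$ and letting $\eta\downarrow0$, we find that

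$$(T^1)'(\theta)q\cdot(q-q')$$

is realizable, where $(T^1)'$ is the Jacobian matrix.

If $T$ is not monotone, we can take $j=1$ and $T^0(1)<T^0(0)$. For a density with small support, $T^1$ then has a negative derivative somewhere. This gives (ii).

If the circulation of $T$ around every triangle vanishes, then $\Phi(x):=\int_0^1\langle T(tx),x\rangle\,dt$ is a potential of $T$. So in case (iii) we can take $j=2$ in such a way that $T^0$ has nonzero circulation around a triangle. The same holds for $T^1$ if the density has small support. By Green's formula, its Jacobian is nonsymmetric somewhere. $\square$

**Theorem 2.** *Let $E$ be a real Banach space and let $T:E\to E'$ be uniformly continuous on bounded sets. The following are equivalent.*

(i) *$T$ is quasimonotone or potential.*

(ii) *For every $N\ge1$ and every nonempty weakly compact convex $X\subseteq E^N$, the variational inequality for $T_N-f$ on $X$ has a solution for a dense set of $f\in(E^N)'$.*

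(iii) *$\operatorname{gap}(T_N-f,X)=0$ for all such $N$ and $X$ and all $f\in(E^N)'$.*

*Proof.* Each property in (i) passes from $T$ to $T_N$, so Theorem 1 gives (i)⇒(ii). The implication (ii)⇒(iii) was noted in Section 1.

Suppose that $T$ is neither quasimonotone nor potential. In particular, it is not monotone. Take the memory of Lemma 3, and the corresponding $\Lambda$ and $c_0$ of Lemma 2.

Apply Lemma 4(iii) with $q=(\xi_1,\xi_2)$ or $q=(\xi_2,\xi_1)$, and multiply by a positive constant. We obtain a symmetric $7\times7$ matrix $C_0$ such that

$$-\Lambda\xi_2(\xi_1-\xi_1')+C_0\xi\cdot(\xi-\xi')$$

is realizable, whatever $D$ and $\xi$ may be. Choose $C\ge c_0\mathrm{Id}$ with $C+C_0\ge0$, and take $D,m,\xi,h$ from Lemma 2.

By diagonalization and Lemma 4(ii), the function $-(C+C_0)\xi\cdot(\xi-\xi')$ is realizable. So are $h-h'$ and $\int\tau_m\,d(m-m')$. The sum of these four functions is (6). Hence some variational inequality for some $T_N$ has a positive gap, and (iii) fails. $\square$

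The absence of a potential was used only to obtain the term $\Lambda\xi_2(\xi_1-\xi_1')$. A moving constraint can supply this term instead.

**Theorem 3.** *Let $E$ be a real Banach space and let $T:E\to E'$ be uniformly continuous on bounded sets. The following are equivalent.*

(i) *$T$ is quasimonotone.*

(ii) *For every $N\ge1$, every nonempty weakly compact convex $X\subseteq E^N$ and every Mosco-continuous $S:X\to2^X$, the quasi-variational inequality for $T_N-f$ and $S$ has a solution for a dense set of $f\in(E^N)'$.*

(iii) *$\operatorname{gap}(T_N-f,S)=0$ for every $N\ge 1$, every shear $S$ in $E^N$ and every $f\in(E^N)'$.*

*Proof.* Only (iii)⇒(i) remains to be shown. Suppose that $T$ is not quasimonotone. Take $\tau$ from Lemma 3, and apply Lemma 2 with $C=c_0\mathrm{Id}$. Write (6) as

$$F=F_1-(\xi_1+\Lambda\xi_2)(\xi_1-\xi_1').$$

Since $c_0\ge1$, the function $F_1$ is realizable by Lemmas 3 and 4(i), (ii).

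Let $R\ge1$ bound $|\xi_1+\Lambda\xi_2|$ on $D$, and apply Lemma 4(ii) to the identity map of $[-R,R]$. For each $q$ in this interval there is $q'$ in it with $|q-q'|\ge1$. We thus obtain $N_1$, a rational $c>0$, vectors $u,v\in E^{N_1}$ and a functional $f_1$ such that $c\langle T_{N_1}(u+qv)-f_1,v\rangle$ is uniformly as close to $-q$ as we wish. Consequently,

$$c\,\big\langle T_{N_1}\big(u+(\xi_1+\Lambda\xi_2)v\big)-f_1,\ (\xi_1-\xi_1')v\big\rangle\tag{10}$$

approximates $F-F_1$ uniformly.

Form $L:D\to E^N$ and $f$ from an approximant (7) of $F_1$ and from the block $z\mapsto u+\xi_1v$ with functional $f_1$. Repeat the blocks so that they have a common coefficient $\bar c$. Then add a last coordinate $\eta\xi_2e$, where $e\neq0$, on which $f$ is zero. Its contribution to (7) is $O(\eta)$.

There is a functional $\lambda\in(E^N)'$, depending only on the last coordinate, with $\lambda(Lz)=\xi_2$. Let $\hat v\in E^N$ equal $v$ in every copy of the block $u+\xi_1v$, and zero elsewhere. Put $\Pi x:=\Lambda\lambda(x)\hat v$. Then $\Pi^2=0$.

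Let $S$ be the shear defined by $Y:=L(D)$ and $\Pi$. Each fixed point of $S$ has the form $x=Lz+\Pi Lz$, and then $x-S(x)=\{Lz-Lz':z'\in D\}$. By (10), the approximations and $\eta$ can be chosen so that

$$\big|\bar c\,\langle T_Nx-f,Lz-Lz'\rangle-F(z,z')\big|\le\gamma/2\qquad(z,z'\in D).$$

Hence $\operatorname{gap}(T_N-f,S)\ge\gamma/(2\bar c)>0$. $\square$

For the differential operators considered by Hartman and Stampacchia, the $N$ copies fit inside the original domain. Theorem 2 then concerns a single inequality.

**Corollary 1.** *Let $\Omega\subset\mathbb R^\nu$ be nonempty, bounded and open. Let $a:\mathbb R^\nu\to\mathbb R^\nu$ be Lipschitz and of class $C^2$, and put $Tu:=-\operatorname{div}a(\nabla u)$ on $H_0^1(\Omega)$. The following are equivalent.*

(i) *$\operatorname{gap}(T-f,X)=0$ for all $f\in H^{-1}(\Omega)$ and all nonempty bounded closed convex $X\subset H^1_0(\Omega)$.*

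(ii) *Either $a$ is monotone, or $a(\theta)=\nabla\Psi(\theta)+B\theta$ for a function $\Psi$ and a constant skew-symmetric matrix $B$.*

*Proof.* A constant skew-symmetric matrix contributes nothing to $T$. Under (ii), therefore, $T$ is monotone or potential, and Theorem 1 applies.

Assume (i). Given $N$, choose disjoint sets $x_i+\lambda\Omega\subset\Omega$, $1\le i\le N$. Extending functions by zero, put

$$U(u_1,\dots,u_N)(x):=\sum_i\lambda u_i\big((x-x_i)/\lambda\big).$$

Then $U$ is an isomorphic embedding, so $U^*$ is onto. Also $U^*TU=\lambda^\nu T_N$. Thus Theorem 2(iii) holds, and $T$ is quasimonotone or potential.

Suppose that $T$ is quasimonotone, and let $\theta\ne\theta'$. Choose $u\in H^1_0(\Omega)$ with gradient $(\theta+\theta')/2$ on a ball $O\Subset\Omega$. Put

$$v_n(x):=\min\big\{\operatorname{dist}\big(x\cdot(\theta-\theta')/2,\ n^{-1}\mathbb Z\big),\ \operatorname{dist}(x,\mathbb R^\nu\setminus O)\big\}.$$

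Then $v_n\to0$ weakly, and

$$\langle T(u+v_n),v_n\rangle\to\tfrac14|O|\,\big(a(\theta)-a(\theta')\big)\cdot(\theta-\theta').$$

Hence $a$ is monotone.

Suppose that $T$ is potential, and put $W_{ij}:=\partial_ja_i-\partial_ia_j$. The symmetry of second derivatives of the potential gives

$$\int\sum_{i,j}W_{ij}(\nabla u)\,\partial_jv\,\partial_i\phi\,dx=0\qquad(u,v,\phi\in C_c^\infty(\Omega)).$$

Integration by parts yields $\sum_{i,k}\partial_kW_{ij}(\nabla u)\,\partial_i\partial_ku=0$ for each $j$. The gradient and Hessian of $u$ at a point are arbitrary. So $\partial_kW_{ij}$ is antisymmetric in $i,k$, as well as in $i,j$, and is therefore unchanged by cyclic permutations of its indices. Its cyclic sum is zero by the definition of $W$. Thus $W$ is constant, and $a(\theta)-\frac12W\theta$ has a symmetric Jacobian. $\square$

The oscillating functions $v_n$ are a standard device; compare Boccardo and Dacorogna [2].

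For a general nonlinear operator, the systems in Theorem 2 cannot be replaced by single inequalities.

**Example.** Let $(e_n)$ be the standard basis of $\ell^2$, and let $B$ be skew-symmetric of rank two. The functions $b_n(x):=\max\{0,1-2\|x-e_n\|\}$ have disjoint supports. The operator

$$Tx:=x+Bx-2\sum_nb_n(x)e_n$$

is Lipschitz. It is not potential, since it equals $\mathrm{Id}+B$ near $0$. It is not quasimonotone, since $\langle Te_n,e_n\rangle=-1$.

Nevertheless, its variational inequality is solvable for every $f$ and every nonempty bounded closed convex $X\subset\ell^2$. Let $x(f)$ be the solution for the coercive operator $\mathrm{Id}+B$. It exists, is unique and depends continuously on $f$ [14]. If all the $b_n$ vanish at $x(f)$, this point is a solution for $T$. If $b_n(x(f))>0$, the intermediate value theorem gives $c\in(0,1]$ with $b_n(x(f+2ce_n))=c$. Then $x(f+2ce_n)$ is a solution for $T$.

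## 5

For a bounded linear operator $A:E\to E'$, condition (2) says that $\liminf\langle Av_n,v_n\rangle\ge0$ for every weakly null sequence. This is equivalent to pseudomonotonicity in the sense of Brezis. The operator is potential exactly when it is *symmetric*, that is, $\langle Ax,y\rangle=\langle Ay,x\rangle$ for all $x,y$. We now show that in the linear case the whole construction fits in one copy of $E$.

**Theorem 4.** *Let $E$ be a real Banach space and let $A:E\to E'$ be bounded and linear.*

(i) *We have $\operatorname{gap}(A-f,X)=0$ for all $f\in E'$ and all nonempty weakly compact convex $X\subseteq E$ if and only if $A$ is quasimonotone or symmetric.*

(ii) *We have $\operatorname{gap}(A-f,S)=0$ for all $f\in E'$ and all shears $S$ in $E$ if and only if $A$ is quasimonotone.*

*Proof.* Sufficiency follows from Theorem 1. Assume that $A$ is not quasimonotone, so that $E$ is infinite-dimensional. The argument has three steps.

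*Step 1. A memory in one copy of $E$.*

Since $\langle Au,v_n\rangle\to0$ for weakly null $(v_n)$, we can arrange (8) with $u=0$. After rescaling, we may take $a=16$.

Use the construction of Lemma 3 with $N=1$. Then $\beta_0(t)$ is a convex combination of two consecutive vectors $v_n$, and (8) gives $\langle A\beta_0(t),\beta_0(t)\rangle\le-6$. If $d(s,t)=1$, then $\beta_0(s)$ involves neither of these vectors, so $\langle A\beta_0(t),\beta_0(s)\rangle\ge-4$.

Thus (9) holds, and $L_0m:=\int\beta_0\,dm$ defines a memory. Its constants $M,\alpha$ can be chosen in terms of $\|A\|$ and $\sup_n\|v_n\|$ alone. They therefore remain valid when $(v_n)$ is replaced by any of its tails. Take $\Lambda$ and $c_0$ from Lemma 2.

*Step 2. If $A$ is not symmetric, some variational inequality has a positive gap.*

Choose $u_1,u_2$ with $\langle Au_2,u_1\rangle-\langle Au_1,u_2\rangle=-\Lambda$, and put $u_3=\dots=u_7=0$. For large $R$ there is a symmetric $C\ge c_0\mathrm{Id}$ such that

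$$\sum_{i,j}\langle Au_j,u_i\rangle\xi_j\theta_i-R\,\xi\cdot\theta=-C\xi\cdot\theta-\Lambda\xi_2\theta_1\qquad(\xi,\theta\in\mathbb R^7).$$

Take $D,m,\xi,h,\gamma$ from Lemma 2 for this $C$.

The vectors $\tilde v_n:=v_n/|\langle Av_n,v_n\rangle|^{1/2}$ are weakly null, and $\langle A\tilde v_n,\tilde v_n\rangle=-1$. Put $e_i:=u_i+\sqrt R\,\tilde v_{n_i}$. By taking $n_1,\dots,n_7$ successively large, we make the matrix $(\langle Ae_j,e_i\rangle)$ as close as we wish to $(\langle Au_j,u_i\rangle)-R\,\mathrm{Id}$.

Choose $e_0$ outside the span of $e_1,\dots,e_7$. For $\eta>0$ put

$$Uz:=\sum_{i=1}^7\xi_ie_i+\eta he_0 ,$$

and choose $f\in E'$ with $f(e_0)=-1/\eta$ and $f(e_i)=0$ for $i\ge1$. With suitable $n_i$ and small $\eta$, the function $\langle AUz-f,Uz-Uz'\rangle$ differs by at most $\gamma/4$ from

$$-C\xi\cdot(\xi-\xi')-\Lambda\xi_2(\xi_1-\xi_1')+h-h' .$$

With these choices fixed, build $L_0$ from a tail of $(v_n)$, and put $Lz:=Uz+L_0m$. The mixed terms in $\langle ALz-f,Lz-Lz'\rangle$ are

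$$\langle AUz-f,\ L_0m-L_0m'\rangle+\langle AL_0m,\ Uz-Uz'\rangle .$$

They involve only finitely many fixed functionals, evaluated on the closed convex hull of $0$ and the tail. Since $(v_n)$ is weakly null, their sum has modulus at most $\gamma/4$ if the tail starts late enough. Lemma 2 now gives $\operatorname{gap}(A-f,L(D))\ge\gamma/2$.

*Step 3. Whether or not $A$ is symmetric, some shear has a positive gap.*

Repeat the construction with all $u_i=0$, $R=c_0$ and $C=c_0\mathrm{Id}$. The matrix $(\langle Ae_j,e_i\rangle)$ is now close to $-c_0\mathrm{Id}$, so $e_0,\dots,e_7$ are linearly independent. Before choosing the tail, take $\lambda\in E'$ with $\lambda(e_2)=1$ and $\lambda(e_i)=0$ for $i\ne2$. Put $\Pi x:=(\Lambda/c_0)\lambda(x)e_1$, so that $\Pi^2=0$.

As in Step 2, $\langle ALz-f,Lz-Lz'\rangle$ can be made uniformly close to (6) with the term containing $\Lambda$ omitted. At the same time $\lambda(Lz)$ is close to $\xi_2$, and $\langle Ae_1,Lz-Lz'\rangle$ is close to $-c_0(\xi_1-\xi_1')$. Hence we can arrange that

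$$\big|\langle A(Lz+\Pi Lz)-f,\ Lz-Lz'\rangle-F(z,z')\big|\le\gamma/2 .$$

The shear defined by $L(D)$ and $\Pi$ then has gap at least $\gamma/2$. $\square$

In a Hilbert space, Theorem 4 gives the following counterpart of the Ernst–Théra theorem for approximate solutions.

**Corollary 2.** *Let $A$ be a bounded linear operator on a real Hilbert space. The variational inequalities for $A-f$ are approximately solvable, for all $f$ and on all nonempty bounded closed convex sets, if and only if $A$ is self-adjoint or is the sum of a monotone linear operator and a compact linear operator.*

*Proof.* Such a sum is quasimonotone. Conversely, let $A$ be quasimonotone. For each $\varepsilon>0$, the spectral subspace of $A+A^*$ for $(-\infty,-\varepsilon]$ is finite-dimensional, since an orthonormal sequence in it would violate (2). So the negative part $A_-$ of $\frac12(A+A^*)$ is compact, and $A+A_-$ is monotone. Now apply Theorem 4(i). $\square$

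For instance, on every nonempty bounded closed convex subset of $\ell^2$, the variational inequality for $-\mathrm{Id}$ is solvable for a dense set of $f$. If one adds any skew-symmetric operator of rank two, however small its norm, then on some such set there are no approximate solutions for a nonempty open set of $f$. The resulting operator is weakly continuous. Hence the strong topology of $E'$ in [17, Theorem 3] cannot be replaced by the weak\* topology, even if $S$ is constant, $T$ is affine and only approximate solutions are sought.
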